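# Learning to Cut from a Sample: Online Undirected Multicut within a Factor $O(1/p)$ of Offline

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online cut problems in an undirected graph with edge costs. Requests to separate terminals arrive over time, and edges must be deleted irrevocably. For multicut, the worst-case competitive ratio is linear in the number of requests, even on a path. We show that if a random $p$-fraction of the requests is revealed in advance, with $p\le 1/2$, then *any* offline $\alpha$-approximation can be turned into an $O(\alpha/p)$-competitive algorithm. Hence the optimal ratio over all graphs, ignoring running time, is $\Theta(1/p)$. When each request involves at most $t$ terminals, the same reduction gives $O(\alpha\log t/p)$ for Steiner multicut and $O(\alpha t^2\log^2t/p)$ for arbitrary monotone separation requirements. The proof rests on an entropy inequality for random cuts. In directed graphs, we show that no bound in terms of $p$ alone is possible.

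## 1 Introduction

Worst-case competitive ratios usually grow with the size of the input, because an adversary can keep the structure of an instance hidden until the end. The *online algorithms with a sample (AOS)* model of Kaplan et al. [2020] asks how much of this loss remains once the algorithm has some data.

In this model an adversary fixes a list $I$ of $n$ requests. The algorithm is told $n$ and sees a uniformly random sublist $S$ of $\lfloor pn\rfloor$ requests, where $0<p\le1/2$. The remaining requests $R=I\setminus S$ then arrive in adversarial order. The algorithm is *$\rho$-competitive* if, for every $I$,

$$\mathbb E[\text{total cost of the algorithm}]\le\rho\cdot\mathbb E[\mathrm{Opt}(R)].\tag{1}$$

Argue et al. [2022] sought ratios that depend on $p$ and not on the size of the instance, and gave such ratios for Steiner tree and facility location. In both problems an unseen request is typically close to a sampled one, so it can cheaply reuse that request's solution. For general covering problems, the known ratios with a sample still grow with the instance [Gupta et al., 2024, Hebbar et al., 2026].

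Can a sample remove the dependence on instance size for problems that ask us to *disconnect* a graph? Here the input provides no metric in which requests are close. Moreover, an optimal cut for the sample can look very different from an optimal cut for the whole instance. We show that the answer is nevertheless yes.

An undirected graph $G=(V,E)$ with costs $c_e\ge0$ is known in advance. The algorithm maintains a growing set $F$ of deleted edges and pays $c(F)$. We consider three kinds of requests, in increasing generality.

1. **Multicut:** a pair of vertices that must lie in different components of $G-F$.
2. **Steiner multicut:** a set of at most $t$ vertices that must not all lie in one component.
3. **General separation:** a set of at most $t$ vertices, with any requirement on how the components partition them that is preserved under refinement. Examples are that the terminals lie in at least three components, or that they are pairwise separated.

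**Our Contributions.** Our algorithm, SOLVE-THRICE, runs an offline algorithm on three subsamples and deletes all three solutions. It then repairs each unsatisfied online request using minimum cuts.

**Theorem 1.1.** *Let $p\le1/2$ and $t\ge2$. Given any offline $\alpha$-approximation for the problem on $G$,* SOLVE-THRICE *is $O(\alpha\kappa/p)$-competitive in the AOS model, where*

- *$\kappa=1$ for multicut,*
- *$\kappa=\log t$ for Steiner multicut, and*
- *$\kappa=t^2\log^2t$ for general separation requests.*

*This holds even if the arrival order depends on the sample and on the algorithm's random choices.*

With an exact offline solver and constant $p$, online multicut is thus constant-competitive on every graph. In polynomial time, the algorithm of Garg et al. [1996] gives a ratio of $O(\log n/p)$ in general graphs. That of Tardos and Vazirani [1993] gives $O(1/p)$ in planar graphs, and in every family excluding a fixed minor.

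We complement this with three lower bounds, all valid for algorithms of unlimited running time (Section 3).

- Multicut on a path requires ratio $\Omega(1/p)$. So the optimal ratio for multicut is $\Theta(1/p)$.
- Steiner multicut on a star requires ratio $\Omega(\log t/\log\log t)$. So for constant $p$ our bound is tight up to a $\log\log t$ factor.
- Directed multicut has no ratio bounded by a function of $p$ alone.

**Our Techniques.** We prove that *no* cheap cut can overfit the sample by much. This is why the offline algorithm can be arbitrary: we need neither cost shares nor a bound on an integrality gap.

Suppose that a cut of cost $C$ fails on many unseen requests, each costing about $w$ to repair. Then it reveals a lot about which requests were sampled. On the other hand, cut-counting arguments suggest that it carries only about $C/w$ bits about terminals of connectivity $w$, up to a logarithmic factor. Applying such an argument separately for each scale $w$ would pay $C$ once per scale, and the number of scales grows with the instance.

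Our main tool, Theorem 2.2, handles all scales at once. It weights the conditional entropy of each terminal's side of a random cut by the terminal's connectivity, and bounds the *sum* in terms of the expected cost of the cut. Its proof removes terminals one at a time by splitting off edges, and an entropy potential telescopes along the way. Taking the union of three solutions then removes the remaining logarithmic loss.

### 1.1 Related Work

Gupta et al. [2024] gave an $O(\log(mn)/p)$-competitive algorithm with a sample for set cover with $m$ sets. Hebbar et al. [2026] improved this to $O(\log(1/p)\log m+\log n)$. They also repaired and sharpened the facility location analysis of Argue et al. [2022].

Without a sample, Alon et al. [2006] gave ratios polylogarithmic in $|V|$ for online multicut. With a sample, one can combine covering algorithms with the tree decompositions of Räcke [2008], but that reduction already loses a factor $O(\log|V|)$. We know of no earlier ratio for multicut in general graphs that is independent of the instance size, even for i.i.d. requests from a known distribution. Steiner multicut was studied offline by Klein et al. [1997], and our general requests include the requirement cuts of Nagarajan and Ravi [2010].

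Solving a sample and then augmenting is the approach of boosted sampling [Gupta et al., 2004] and of Garg et al. [2008]. Their general reductions use strict cost shares.

Our analysis draws on several earlier ideas.

- Kleinberg [2000] bounded the VC dimension of the sets that can be cut off by few edges, and Kleinberg et al. [2004] refined his sampling bounds using edge-connectivity.
- Fung et al. [2011] used splitting-off to count cuts restricted to highly connected pairs. Like the preceding results, theirs concerns one connectivity level at a time.
- Bounding generalization error by information about a random half-sample follows Steinke and Zakynthinou [2020].
- Grouping requests by failure probability to analyze independent runs is due to Aden-Ali et al. [2024].
- The repair step is a terminal version of the greedy splitting of Saran and Vazirani [1995].

## 2 Cut Problems with a Sample

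For $U\subseteq V$, let $\delta(U)$ be the set of edges leaving $U$, and let $E[U]$ be the set of edges inside $U$. An edge set $F$ *splits* $B\subseteq V$ if $B$ meets at least two components of $G-F$. For $|B|\ge2$, let $\lambda(B)$ be the least cost of splitting $B$. Equivalently, it is the minimum of $c(\delta(U))$ over sets $U$ that contain some but not all of $B$.

A *request* is a pair $Q=(X,\mathcal A)$ with $X\subseteq V$ and $2\le|X|\le t$. Here $\mathcal A$ is a nonempty family of partitions of $X$, closed under refinement. Let $\pi_F$ be the partition of $X$ induced by the components of $G-F$. Then $F$ *satisfies* $Q$ if $\pi_F\in\mathcal A$.

In a *Steiner request*, $\mathcal A$ consists of all partitions with at least two blocks. Multicut is the case $t=2$. Entropies are measured in nats, $\log$ has base 2, and $P\wedge P'$ is the common refinement of two partitions.

### 2.1 The Repair Strategy

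For each request $Q=(X,\mathcal A)$, we define partitions $P_1,\dots,P_{|X|}$ of $X$, starting with $P_1=\{X\}$. Given $P_i$, choose a non-singleton block $B$ that minimizes $\lambda(B)$, and put $w_i=\lambda(B)$. Let $\delta(U_i)$ be a cut of cost $w_i$ with terminals of $B$ on both sides. Obtain $P_{i+1}$ by replacing $B$ with $B\cap U_i$ and $B\setminus U_i$. Ties are broken by a fixed rule.

For $i<|X|$, the *$i$th test* of $Q$ has *weight* $w_i$, and its *blocks* are those of $P_i$. A set $F$ *passes* this test if $\pi_F\wedge P_i\in\mathcal A$, and *fails* it otherwise. Define

$$\mathrm{loss}(Q,F):=\text{the total weight of the tests of $Q$ that $F$ fails.}$$

We use three immediate facts:

- A set that satisfies $Q$ passes all its tests.
- Passing a test is preserved when $F$ grows.
- For a Steiner request, only the first test can fail.

**Lemma 2.1 (Repair).** *Any $F$ can be extended to satisfy $Q$ at cost at most $\mathrm{loss}(Q,F)$. Moreover, each failed test has weight at most $\mathrm{Opt}(\{Q\})$.*

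*Proof.* Let $i$ be the first index with $\pi_F\wedge P_i\in\mathcal A$. It exists because $P_{|X|}$ consists of singletons. Delete $\delta(U_1),\dots,\delta(U_{i-1})$. The resulting partition of $X$ refines $\pi_F\wedge P_i$, so it lies in $\mathcal A$. The cost is at most $w_1+\dots+w_{i-1}$, and $F$ fails each of these tests.

For the second claim, if test $j$ fails then $P_j\notin\mathcal A$. Every solution for $Q$ must therefore split a block of $P_j$, which costs at least $w_j$. □

The repair takes polynomial time, given a membership test for $\mathcal A$.

### 2.2 Generalization Using an Entropy Inequality

The following inequality is the core of the analysis. We prove it in Section 2.5.

**Theorem 2.2 (Entropy of a Random Cut).** *Consider an undirected graph with nonnegative edge capacities and a root $o$. Let $\xi$ be any random $\{0,1\}$-labeling of its vertices with $\xi(o)=0$. Let $\Gamma$ be the expected capacity of the edges whose endpoints get different labels.*

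*Let $v_1,\dots,v_N$ be non-root vertices, with repetitions allowed. Suppose that every cut separating $v_i$ from $o$ has capacity at least $\omega_i\ge0$. Then for every $\theta\in(0,1]$,*

$$\sum_{i=1}^N\omega_i\,H\big(\xi(v_i)\mid\xi(v_1),\dots,\xi(v_{i-1})\big)\le2\Gamma\ln\frac1\theta+2\theta\sum_{i=1}^N\omega_i.$$

We use it to show that a cheap solution for a random half of some requests also does well on the other half. Let $\beta=\log t$ if all requests are Steiner requests, and $\beta=t\log^2t$ otherwise.

**Lemma 2.3 (Half-Sample Lemma).** *Fix $m$ pairs of requests. Mark at most one test of each of the $2m$ requests, and let $W$ be the total weight of the marked tests. Select one request from each pair, uniformly and independently.*

*Let $F$ be a random edge set that may depend on the selection and always satisfies the selected requests. Put $C=\mathbb E[c(F)]$. Then for every $\varepsilon\in(0,1/2]$,*

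$$\mathbb E[\text{weight of the marked tests that $F$ fails}]\le5\varepsilon W+O\Big(\frac{\log^2(1/\varepsilon)}{\varepsilon}\Big)\,\beta C.$$

*Proof.* In the Steiner case we discard marked tests other than first tests, since they never fail. Number the marked tests $1,\dots,K$ so that their weights satisfy $w_1\ge\dots\ge w_K$, and put $w_{K+1}=0$. Set

$$(r,D)=\begin{cases}\big(1/2,\ \lceil\log(1/\varepsilon)\rceil\big)&\text{in the Steiner case,}\\[2pt] \big(\varepsilon/(2t),\ \lceil\log(2t^2/\varepsilon)\rceil\big)&\text{otherwise.}\end{cases}$$

Call a block of a marked test *active* if $F$ splits it with probability at least $r$. This depends only on the distribution of $F$. In the Steiner case every block is active, because each request is selected with probability $1/2$.

*Step 1: summarize $F$ by labels.* Give each component of $G-F$ an independent uniform bit, and label every vertex by the bit of its component. Do this $D$ times, independently given $F$, to obtain identically distributed labelings $\xi^1,\dots,\xi^D$.

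For a marked test with partition $P$, form a *predicted partition* as follows. Keep each inactive block whole, and divide each active block according to the $D$-bit labels of its vertices. *Flag* the test if the predicted partition is not in $\mathcal A$. Since $\pi_F\wedge P$ refines the predicted partition, every failed test is flagged. We claim that, for each marked test,

$$\Pr[\text{the test is passed and flagged}]\le\varepsilon.\tag{2}$$

In the Steiner case, a passed test has terminals in two different components. It is flagged only if these components get equal labels, which has probability $2^{-D}\le\varepsilon$.

In the general case, the predicted partition equals $\pi_F\wedge P$ unless an inactive block is split, or two terminals in different components get equal labels. These events have total probability at most $tr+t^22^{-D}\le\varepsilon$. This proves (2).

*Step 2: failures require entropy.* Fix $k\le K$, and let $M_k$ be the random set of flagged tests among the first $k$. Write $\sigma$ for the selection. For a set $M$ of marked tests, let $a(M,\sigma)$ count those belonging to unselected requests, and let $b(M,\sigma)$ count those belonging to selected requests. Define

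$$g(M,\sigma)=(3/2)^{a(M,\sigma)}\,(1/2)^{b(M,\sigma)}.$$

For fixed $M$, this is a product of independent factors, one for each pair of requests. A factor has mean $1$ if the pair has at most one test in $M$, and equals $3/4$ otherwise. Thus $\mathbb E[g(M,\sigma)]\le1$.

Writing $\nu(M)=\Pr[M_k=M]$, we get

$$\mathbb E\big[\nu(M_k)\,g(M_k,\sigma)\big]\le\sum_M\nu(M)\,\mathbb E[g(M,\sigma)]\le1.$$

Jensen's inequality now gives $\mathbb E[\ln g(M_k,\sigma)]\le H(M_k)$.

Every failed test is flagged and belongs to an unselected request. Tests of selected requests are passed, so $\mathbb E[b(M_k,\sigma)]\le\varepsilon k$ by (2). Since $\ln(3/2)>2/5$ and $\ln2<1$,

$$\tfrac25\,\mathbb E[\text{number of failed tests among the first }k]\le H(M_k)+\varepsilon k.\tag{3}$$

List the vertices of the active blocks as $v_1,\dots,v_N$, going through the tests in order and allowing repetitions. Let $\omega_i$ be the weight of the test that contributed $v_i$, so that $\sum_i\omega_i\le tW$. Put

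$$h_i=H\big(\xi^1(v_i)\mid\xi^1(v_1),\dots,\xi^1(v_{i-1})\big).$$

Suppose the first $k$ tests contribute $v_1,\dots,v_{N_k}$. The labels of these vertices determine $M_k$, so $H(M_k)\le D\sum_{i\le N_k}h_i$ by subadditivity and the chain rule. Multiplying (3) by $w_k-w_{k+1}$ and summing over $k$ gives

$$\tfrac25\,\mathbb E[\text{failed weight}]\le D\sum_i\omega_ih_i+\varepsilon W.\tag{4}$$

*Step 3: attach a root.* Give each edge of $G$ capacity $c_e$. Add a root $o$, joined to each $u\in V$ by an edge of capacity

$$\frac1{2r}\sum_{e\ni u}c_e\Pr[e\in F].$$

The new edges have total capacity $C/r$. We claim that every cut separating $v_i$ from $o$ has capacity at least $\omega_i$.

Let $U\subseteq V$ contain $v_i$, and let $B$ be the active block from which $v_i$ came. By the definition of the tests, $\lambda(B)\ge\omega_i$. If $B\not\subseteq U$, then already $c(\delta(U))\ge\omega_i$.

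Suppose instead that $B\subseteq U$. Whenever $F$ splits $B$, so does $(F\cap E[U])\cup\delta(U)$. This happens with probability at least $r$, and hence

$$\mathbb E\big[c(F\cap E[U])\big]\ge r\big(\omega_i-c(\delta(U))\big).$$

The root edges at $U$ have capacity at least $\mathbb E[c(F\cap E[U])]/r$. Together with $\delta(U)$, they give capacity at least $\omega_i$, proving the claim.

Now set $\xi^1(o)=0$. An edge of $G$ can have differently labeled endpoints only if it is in $F$. Given $F$, any edge has differently labeled endpoints with probability at most $1/2$. So Theorem 2.2 applies to $\xi^1$ with $\Gamma\le C/2+C/(2r)\le C/r$. Taking $\theta=\varepsilon/(2Dt)$ and substituting in (4),

$$\mathbb E[\text{failed weight}]\le5\varepsilon W+\frac{5DC}{r}\ln\frac{2Dt}{\varepsilon}.$$

In the Steiner case the last term is $O(C\log t\cdot\log^2(1/\varepsilon))$. In the general case it is $O(C\,(t/\varepsilon)\log^2(t/\varepsilon))$. Both are within the stated bound. □

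### 2.3 The AOS Algorithm for Cut Problems

The term $\varepsilon W$ in Lemma 2.3 can be much larger than the optimum. Independent repetition eliminates it.

**Theorem 2.4 (Three Solutions Generalize).** *Let $(Q_1,\dots,Q_m)$ be independent random requests. Consider any procedure, possibly randomized, that returns an edge set satisfying all its input requests. Let $F_1,F_2,F_3$ be its outputs on three independent copies of this sequence, with independent randomness. Then, for a fourth independent copy,*

$$\mathbb E\Big[\sum_{a=1}^m\mathrm{loss}(Q_a,F_1\cup F_2\cup F_3)\Big]\le O(\kappa)\cdot\mathbb E[c(F_1)],$$

*where $\kappa$ is as in Theorem 1.1.*

*Proof.* Put $C=\mathbb E[c(F_1)]$ and $\mu(Q)=\sum_a\Pr[Q_a=Q]$. Fix a test index $i$, and ignore requests that have no $i$th test. Let $w(Q)$ be the weight of the $i$th test of $Q$, and let $q(Q)$ be the probability that $F_1$ fails it.

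The union fails a test only if all three solutions do. So the $i$th tests contribute at most $\sum_Q\mu(Q)w(Q)q(Q)^3$ to the expected loss. For $j\ge1$, define

$$\mathcal R_j=\{Q:2^{-j}<q(Q)\le2^{1-j}\},\qquad W_j=\sum_{Q\in\mathcal R_j}\mu(Q)w(Q).$$

To bound $W_j$, draw two independent copies of each $Q_a$, select one at random, and run the procedure on the selected requests. The selected and unselected sequences are independent copies of $(Q_1,\dots,Q_m)$.

Mark the $i$th test of every drawn request in $\mathcal R_j$. The expected marked weight is $2W_j$, and the expected failed weight is at least $2^{-j}W_j$. Apply Lemma 2.3 conditionally on the $2m$ drawn requests, with $\varepsilon=2^{-j}/20$. Its bound is linear in the marked weight and in the expected cost, so averaging gives

$$2^{-j}W_j\le\tfrac12\,2^{-j}W_j+O(2^jj^2)\,\beta C.$$

Hence $W_j=O(4^jj^2)\,\beta C$, and

$$\sum_Q\mu(Q)w(Q)q(Q)^3\le\sum_{j\ge1}8^{1-j}W_j=O(\beta C).$$

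For Steiner requests only $i=1$ contributes. In general we sum over at most $t-1$ values of $i$. □

The algorithm uses the sample to simulate independent draws from $I$.

**Algorithm 1:** SOLVE-THRICE

*Input:* the graph, the number $n$, the sample $S$, and an offline algorithm.

1. Let $m=\lfloor|S|/3\rfloor$. Draw $3m$ independent uniform indices from $\{1,\dots,n\}$.
2. Map the distinct indices drawn into $S$ by a uniformly random injection. This gives three lists of $m$ requests each.
3. Run the offline algorithm on each list, and delete the union $F$ of the three solutions. If $m=0$, let $F=\emptyset$.
4. Whenever an unsatisfied request arrives, repair it using Lemma 2.1.

*Proof of Theorem 1.1.* The loss of a request can only decrease as edges are deleted. For every arrival order, the total cost is therefore at most $c(F)+\sum_{Q\in I}\mathrm{loss}(Q,F)$. We show that

$$\mathbb E\Big[c(F)+\sum_{Q\in I}\mathrm{loss}(Q,F)\Big]\le O(\alpha\kappa/p)\cdot\mathrm{Opt}(I).\tag{5}$$

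If $m=0$, then $n<3/p$, and (5) follows from the second part of Lemma 2.1.

Otherwise $m\ge pn/6$. Since $S$ is uniform, the map in Step 2 is a uniformly random injection into $I$. The $3m$ requests are therefore independent uniform draws from $I$. Each of the three solutions has expected cost at most $\alpha\,\mathrm{Opt}(I)$. By Theorem 2.4,

$$\frac mn\,\mathbb E\Big[\sum_{Q\in I}\mathrm{loss}(Q,F)\Big]\le O(\alpha\kappa)\cdot\mathrm{Opt}(I),$$

which proves (5).

It remains to compare with $\mathrm{Opt}(R)$. In a random permutation of $I$, the first $|R|$ requests and the last $|R|$ requests are each distributed as $R$. They cover $I$ because $|R|\ge n/2$. The union of their optimal solutions is feasible for $I$, so $\mathrm{Opt}(I)\le2\,\mathbb E[\mathrm{Opt}(R)]$. □

### 2.4 Extension to Stochastic Arrivals

The result also applies when the data consist of one earlier input sequence.

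**Corollary 2.5.** *Suppose $n$ requests are drawn independently from unknown, possibly different distributions, and arrive in adversarial order. Given one independent sample from each distribution and an offline $\alpha$-approximation, an online algorithm achieves expected cost $O(\alpha\kappa)$ times the expected offline optimum.*

*Proof.* Choose uniformly random disjoint index sets $A_1,A_2$, each of size $\lfloor n/2\rfloor$. For $b\in\{1,2\}$, let $I_b$ consist of the sampled requests at indices in $A_b$ and the real requests at all other indices.

The list $I_b$ has the same distribution as the real input, and is independent of $A_b$. So its entries in $A_b$ form a $1/2$-sample of it. Run Steps 1–3 on each of these two samples, delete both edge sets, and repair online. Every real request belongs to $I_1$ or $I_2$, so two applications of (5) bound the cost. □

### 2.5 Proof of Theorem 2.2

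We use the following theorem of Lovász [1976], which is also a case of the theorem of Mader [1978].

**Fact 2.6 (Splitting-Off).** *Let $u$ be a vertex of a multigraph in which all degrees are even. The edges at $u$ can be paired so that replacing each pair $au,ub$ by an edge $ab$, and removing $u$, preserves the edge-connectivity between every two remaining vertices.*

We discard any loops that this creates. All degrees then remain even, and none increases.

*Proof of Theorem 2.2.* By rounding capacities up and the $\omega_i$ down, and passing to a limit, we may assume that they are rational. By scaling, we may assume that they are integers.

Replace each edge of capacity $c$ by $2c$ parallel edges. For each $i$, add a new vertex $u_i$, join it to $v_i$ by $2\omega_i$ parallel edges, and set $\xi(u_i)=\xi(v_i)$. All degrees are now even.

The degree of $u_i$ and its connectivity to $o$ both equal $2\omega_i$. Splitting off other non-root vertices preserves this connectivity and cannot increase the degree. So $u_i$ has degree exactly $2\omega_i$ for as long as it is present.

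Give an edge $ab$ the length $d(a,b)=\Pr[\xi(a)\ne\xi(b)]$. The total length is $2\Gamma$. Split off all original vertices except $o$, obtaining a multigraph $G_N$ on $\{o,u_1,\dots,u_N\}$. It has at most $2\sum_i\omega_i$ edges. Its total length is at most $2\Gamma$, since $d$ satisfies the triangle inequality.

For a multigraph $G'$ on these vertices, define the potential

$$\Phi(G')=\sum_{ab\in E(G')}H\big(\xi(a)\oplus\xi(b)\big).$$

A bit with mean $d$ has entropy at most $d\ln(1/\theta)+\ln(1+\theta)$, because this is its cross-entropy with a bit of mean $\theta/(1+\theta)$. Using $\ln(1+\theta)\le\theta$, we get

$$\Phi(G_N)\le2\Gamma\ln\frac1\theta+2\theta\sum_i\omega_i.\tag{6}$$

For $i=N,\dots,1$, obtain $G_{i-1}$ from $G_i$ by splitting off $u_i$. This replaces exactly $\omega_i$ pairs of edges. Consider one such pair $au_i,u_ib$, where $a,b\in\{o,u_1,\dots,u_{i-1}\}$, and write

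$$Y=\xi(a)\oplus\xi(u_i),\qquad Y'=\xi(u_i)\oplus\xi(b).$$

The labels $\xi(u_1),\dots,\xi(u_{i-1})$ determine both $\xi(a)$ and $Y\oplus Y'=\xi(a)\oplus\xi(b)$. Therefore

$$\begin{aligned}H\big(\xi(u_i)\mid\xi(u_1),\dots,\xi(u_{i-1})\big)&\le H(Y\mid Y\oplus Y')\\&=H(Y,Y')-H(Y\oplus Y')\\&\le H(Y)+H(Y')-H(Y\oplus Y').\end{aligned}$$

The last expression is exactly the decrease in $\Phi$ when this pair is replaced by $ab$. This includes the case $a=b$, since a loop has potential zero.

Summing over the $\omega_i$ pairs, the $i$th term in the theorem is at most $\Phi(G_i)-\Phi(G_{i-1})$. These differences add up to $\Phi(G_N)$, and (6) completes the proof. □

## 3 Lower Bounds in the AOS Model

We give distributions over instances. By averaging, the resulting bounds also hold for fixed instances against randomized algorithms. Both constructions use the following observation.

**Claim 3.1.** *Consider $\ell$ online requests. Suppose that, conditionally on any history in which the algorithm has paid less than $\ell$, the next of these requests forces a payment of at least $1$ with probability at least $1/2$. Then the total cost $T$ satisfies $\mathbb E[T]\ge\ell/3$.*

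*Proof.* Summing over the requests gives $\mathbb E[T]\ge(\ell/2)\Pr[T<\ell]$. Also $\mathbb E[T]\ge\ell\Pr[T\ge\ell]$. Add twice the first inequality to the second. □

### 3.1 Multicut on a Path

We adapt the familiar nested-interval adversary.

**Theorem 3.2.** *Let $p\le1/2$ and $\ell=\lfloor1/(2p)\rfloor$. For every $n\ge\ell$, there is a path with unit costs on which every AOS algorithm for $n$ multicut requests has ratio at least $\ell/6$.*

*Proof.* Take a path with $(2\ell)^n$ edges. Starting from the whole path, repeatedly divide the current subpath into $2\ell$ equal parts and choose one uniformly. The $i$th request is the pair of endpoints of the $i$th chosen subpath, and requests arrive in this order. A single edge separates all the pairs.

With probability at least $1-\ell p\ge1/2$, none of the last $\ell$ requests is sampled. On this event, each of them is a uniform choice among $2\ell$ edge-disjoint subpaths, given everything the algorithm has seen. If fewer than $\ell$ edges have been deleted, at least half of these subpaths are intact. Claim 3.1 gives expected cost at least $\ell/6$ overall. □

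Taking $p=1/(2n)$ makes the sample empty, and gives the $\Omega(n)$ worst-case bound mentioned in the abstract.

### 3.2 Large Requests and Directed Graphs

One covering instance gives both remaining bounds. Bounds of a similar form for stochastic set cover appear in Grandoni et al. [2013].

**Theorem 3.3.** *Let $p\le1/2$, and let $s\ge2$ be even. Every AOS algorithm has ratio at least $s/24$ for each of the following problems:*

1. *Steiner multicut on a star, with $t=s^{2s}+1$.*
2. *Multicut in directed acyclic graphs, where a request $(a,b)$ asks that no directed path from $a$ to $b$ remain.*

*Proof.* Let $L=s^{2s}$. Consider covering points of the grid $\{1,\dots,s\}^L$ by axis-parallel lines of unit cost. Let $I$ consist of $n=s^{L-1}$ independent uniform points.

*The online cost.* There are at least $n/2$ online requests, and they are independent of the sample. Fewer than $n/2$ lines cover less than half of the grid. By Claim 3.1, every algorithm pays at least $n/6$ in expectation.

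*The offline cost.* First replace $n$ by a Poisson number of draws with mean $n$. Each grid point is then present independently with probability $\gamma_0\le1/s$. Process the directions $i=1,\dots,L$ in order. In direction $i$, buy every line whose $s$ points are all present and still uncovered.

Before direction $i$ is processed, the status of a point depends only on points that agree with it in coordinates $i,\dots,L$. So the points on a line in direction $i$ have independent statuses. If $\gamma_i$ is the probability that a given point is present and uncovered after direction $i$, then

$$\gamma_i=\gamma_{i-1}-\gamma_{i-1}^{\,s}.$$

It follows that $\gamma_L\le s^{-2}$, since otherwise each of the $L$ steps would decrease this probability by more than $s^{-2s}=1/L$.

The lines bought are disjoint sets of $s$ present points, so their expected number is at most $s^{L-2}$. Covering the remaining points individually costs at most $s^{L-2}$ more in expectation. The total is at most $2n/s$. A Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$, so

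$$\mathbb E[\mathrm{Opt}(R)]\le\mathbb E[\mathrm{Opt}(I)]\le4n/s.$$

The ratio is thus at least $s/24$.

*Realizing the instance on a star.* Take a star with one unit-cost edge for each line. A point requests that we split the set consisting of the center and the $L$ leaves for its lines. This happens exactly when one of those $L$ edges is deleted.

*Realizing it in a directed graph.* Make each line a unit-cost arc with its own endpoints. Let $e_i(z)$ be the arc for the line through $z$ in direction $i$. For every $z$ and $i<L$, add an arc of cost $n$ from the head of $e_i(z)$ to the tail of $e_{i+1}(z)$. The point $z$ requests that we separate the tail of $e_1(z)$ from the head of $e_L(z)$.

A path between these two vertices uses one line in each direction. Its lines in directions $i$ and $i+1$ agree on every coordinate other than $i$ and $i+1$. Hence coordinate $j$ equals $z_j$ on all lines before direction $j$, by comparison with the first line. It also equals $z_j$ on all lines after direction $j$, by comparison with the last line.

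The path is therefore unique, and its unit-cost arcs are $e_1(z),\dots,e_L(z)$. An algorithm that has paid less than $n/2$ has deleted no arc of cost $n$, so both cost estimates apply unchanged. □

## 4 Conclusions

For undirected edge-deletion problems with boundedly many terminals per request, a constant-fraction sample brings the online ratio within a constant factor of any offline approximation ratio. For multicut, the dependence on $p$ is optimal.

Several questions remain. For Steiner multicut, our lower bounds treat $p$ and $t$ separately, and we do not know whether their product is necessary. We have not tried to optimize the dependence on $t$ for general requests. Finally, our proof does not cover vertex deletion. One deleted vertex can create arbitrarily many components, so the direct analogue of Theorem 2.2 fails, and it is open whether the analogue of Theorem 1.1 holds.
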